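\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\Rmax}{R^{\max}}
\newcommand{\Ravg}{R^{\mathrm{avg}}}
\DeclareMathOperator{\osc}{osc}

\title{Subpopulation Targeting with Deep Trees: A Universal Constant Limits (KD-)CART and Its Final Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Latent Probability Classification (LPC), a tree targets the subpopulation whose probability of a binary event exceeds a threshold. Wang, Jiao and Wang grow the tree with CART and replace its last level by the Maximizing Distance Final Split (MDFS), which is exact on a node where the probability crosses the threshold once. We ask how fast the error of this procedure falls with the depth $k$. The answer is governed by $\rho\approx0.818$, the real root of $4\rho^3-3\rho^2+\rho=1$. For one feature and a generic smooth non-monotone probability, CART keeps a turning point inside a node of size of order $\rho^k$. The misclassified share of the population then has order $\rho^k$ at the worst threshold and $\rho^{3k}$ on average. Both are exponentially larger than the $2^{-k}$ achieved by splitting at midpoints. MDFS is asymptotically the best final split, yet it removes only $6.1\%$ of the worst-threshold error. For a class of models with $d$ independent features, which includes generic smooth additive models, we find the exact rates in every dimension. When all features act non-monotonically, the worst-threshold error has order $2^{-k/\max(d,\gamma)}$ with $\gamma\approx3.45$. The same analysis gives the exact depth rate of CART's squared error.
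\end{abstract}

\section{Introduction}

A policymaker who wants to reach everyone with $\eta(x)=\pr(Y=1\mid X=x)>c$ can fit a tree and target the leaves whose mean exceeds $c$. \citet{wang2025} name this problem LPC and show that the CART split is typically dominated for it. Their remedy, MDFS, changes only the last split on each branch. It finds the right boundary if $\eta$ meets $c$ exactly once in the node being split. They defend this unique intersection assumption in part by noting that nodes shrink as the tree grows.

This leaves the upper levels with a job that CART was not designed for: separating the crossings of $\eta$ and $c$. We ask how many levels CART needs for that job, and how much error is left at depth $k$ after the best final split.

\textbf{A toy example}: Let $X\sim\mathrm{Unif}[0,1]$, $\eta(x)=0.49+0.51(2x-1)^2$ and $c=0.5$. The middle $14\%$ of the population should not be targeted, and a tree of depth two can get this exactly right. Now run population CART and follow the node that contains $x=1/2$. By recursion \eqref{eq:z} below, its first six splits keep the fractions
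\[
0.854,\quad 0.795,\quad 0.838,\quad 0.804,\quad 0.830,\quad 0.810
\]
of that node, which then still holds $30.7\%$ of the population. Wherever a seventh split is placed, both children have mean above $0.5001$. So a tree of depth seven targets everybody, whichever final split is used. A tree of the same depth that always splits at the midpoint misclassifies less than $1.6\%$.

\textbf{A universal constant}: These fractions converge to the real root of
\begin{equation}\label{eq:rho}
4\rho^3-3\rho^2+\rho-1=0,\qquad \rho\approx0.8180.
\end{equation}
Thus CART spends $\gamma:=\log 2/\log(1/\rho)\approx3.450$ splits to halve the node. The limit does not depend on $\eta$ or on the starting node, and it is the same for Gini impurity and entropy. The effect is not caused by noise, so a perfect teacher in knowledge distillation (KD) does not remove it.

\textbf{Summary of contributions}: Section \ref{sec:one} proves that a slowly shrinking node exists whenever a feature acts non-monotonically. It then gives the one-feature risk of MDFS, including leading constants. Section \ref{sec:many} gives matching upper and lower rates for any number of features. CART is slower than the midpoint tree in up to three dimensions for worst-threshold risk, in up to two for squared error, and in one for average risk. Section \ref{sec:ext} shows that the Weighted Relative Accuracy (WRAcc) criterion improves $\gamma$ to $2.093$, and that the CART rates persist in finite samples up to logarithmic depth.

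\section{Related literature}

\textbf{Final splits}: The risk we study and the MDFS rule come from \citet{wang2025}. \citet{li2026} apply MDFS to hospital closures. The guarantees in both papers concern a single split of a given node. We study the nodes that the upper levels deliver.

\textbf{Location of one CART split}: The population split and its first-order condition appear in \citet{buhlmann2002}, \citet{banerjee2007} and \citet{ishwaran2015}. The last of these works out polynomial examples. \citet{klusowski2019} bounds how unbalanced a split can be in terms of its impurity decrease, and Lemma \ref{lem:balance}(b) uses the same idea. Our results come from iterating the split and finding its attracting fixed point.

\textbf{Error as a function of depth}: \citet{klusowski2024} bound the squared error of CART by $O(1/k)$ in additive models. If every box admits a split that removes a fraction $\lambda$ of its variance, the bound improves to $(1-\lambda)^k$ \citep{chi2022,mazumder2023}. \citet{mazumder2023} verify this condition for polynomial and strongly convex components, and show that the bound is sharp for a linear function. In the toy example $\lambda\le5/16$, so this route gives at best $0.6875^k$. We show that the true order is $\rho^{5k}\approx0.366^k$, while the best tree achieves $4^{-k}$. \citet{zhangluo2025} obtain geometric upper bounds by changing the split rule, and \citet{tan2022} give lower bounds shared by all trees. We know of no earlier result that identifies CART's depth exponent for smooth non-monotone functions.

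\section{Preliminaries: LPC at depth $k$}

Let $X$ be uniform on $[0,1]^d$. Independent features with positive $C^2$ densities on $[0,1]$ reduce to this case by passing to quantiles.

\begin{assumption}\label{ass}
$\eta(x)=\Phi(h_1(x_1),\dots,h_d(x_d))$. The function $\Phi$ is $C^2$ on the product of the ranges of the $h_j$, and its first partial derivatives are positive. Each $h_j$ is $C^3$ on $[0,1]$, has $h_j'(0)h_j'(1)\ne0$, and has $h_j''\neq0$ wherever $h_j'=0$.
\end{assumption}

Assumption \ref{ass} holds throughout. It covers generic smooth functions of one feature, generic additive and logistic additive models, and monotone interactions among the $h_j$. The zeros of $h_j'$ are its \emph{turning points}, and there are finitely many. We number the features so that $h_1,\dots,h_m$ have turning points and the others are monotone.

A node is a box $t$ with volume $|t|$, and $\mu(t)$ is the mean of $\eta$ on it. Suppose a split sends a fraction $p$ of the node to the left and the children have means $\mu_L,\mu_R$. Its score is
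\begin{equation}\label{eq:score}
\Gamma=\bigl(p(1-p)\bigr)^{\nu/2}\,|\mu_L-\mu_R| .
\end{equation}
For $\nu=1$, $\Gamma^2$ is the decrease in the CART criterion. It is also the decrease in the KD-CART criterion when the teacher equals $\eta$. We take $\nu=1$ until Section \ref{sec:ext}. Let $T_k$ be the first $k$ levels of a tree that maximizes $\Gamma$ over features and split points at every node, with ties broken arbitrarily.

If $t(x)$ is the leaf of a tree $T$ that contains $x$, the LPC risk of $T$ is
\[
R(T,c)=\pr\bigl(\mathbf 1\{\mu(t(X))>c\}\ne\mathbf 1\{\eta(X)>c\}\bigr).
\]

\begin{definition}[Revision]
An \emph{$\ell$-level revision} of $T_k$ assigns to each threshold $c$, measurably, a tree $T(c)$ of depth at most $k$ whose first $k-\ell$ levels are those of $T_k$. Its worst-threshold and average risks are
\[
\Rmax_k=\sup_{0<c<1}R(T(c),c),\qquad \Ravg_k=\int_0^1R(T(c),c)\,dc .
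\]
\end{definition}

A revision may use full knowledge of $\eta$ and $c$. The unchanged tree is a one-level revision, and so is each final-split method of \citet{wang2025}. In particular, MDFS picks the last split point to maximize $p|\mu_L-c|+(1-p)|\mu_R-c|$. We write $\lesssim$ and $\asymp$ for bounds up to positive constants that do not depend on $k$ or $c$, for all large $k$. We write $\sim$ when a ratio tends to one.

\begin{remark}[Benchmark]\label{rem:grid}
The tree that cycles through the features and splits at midpoints has worst-threshold risk $O(2^{-k/d})$.
\end{remark}

All proofs are in Appendix \ref{app}.

\section{MDFS below a CART tree}\label{sec:one}

\subsection{CART keeps a turning point}

\begin{theorem}\label{thm:ratio}
There is an infinite branch along which, for every $j\le m$, one turning point of $h_j$ stays in the interior of the $j$th side. Whenever a turning point stays in the interior of a side along a branch, that side has length $(C+o(1))\rho^n$ after $n$ splits on its feature, for some $C>0$. The ratio of the shorter to the longer distance from the turning point to the endpoints tends to $\rho$.
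\end{theorem}

Here is the mechanism. At a CART split point, the probability is halfway between the child means. So CART never splits a node at its highest or lowest point, although that is the split that would make both children monotone. A small node around a turning point looks like the parabola $x^2$ on $[-B,A]$ with $B\le A$. CART cuts the longer arm at the positive root $z$ of
\begin{equation}\label{eq:z}
4z^2=(A-B)z+A^2+B^2 .
\end{equation}
The new node has the shape of the old one, reflected, when $A:B:z=1:\rho:\rho^2$. This gives \eqref{eq:rho}. The proof shows that this shape attracts all others, and that the errors from the parabola approximation are summable.

\subsection{Risk with one feature}

Let $d=1$ and let $\eta$ be non-monotone. Let $x_1,\dots,x_J$ be the turning points at which the tree never splits. By Theorem \ref{thm:ratio}, $J\ge1$. Moreover, the distance from $x_i$ to the nearer endpoint of its node at depth $k-1$ is $(\beta_i+o(1))\rho^k$ for some $\beta_i>0$.

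\begin{theorem}\label{thm:one}
Let $d=m=1$.
\begin{enumerate}
\item[(i)] Every one-level revision has $\Rmax_k\asymp\rho^k$ and $\Ravg_k\asymp\rho^{3k}$.
\item[(ii)] MDFS has $\Ravg_k\sim\frac16\rho^{3k}\sum_{i}|\eta''(x_i)|\beta_i^3$. If the values $\eta(x_i)$ are distinct, it has $\Rmax_k\sim\rho^k\max_i\beta_i$. No one-level revision improves either leading constant.
\item[(iii)] If the values $\eta(x_i)$ are distinct, then
\[
\lim_{k\to\infty}\frac{\Rmax_k(\mathrm{MDFS})}{\Rmax_k(\mathrm{CART})}=\frac{\sqrt3}{2\sqrt{1-\rho+\rho^2}}\approx0.939 .
\]
\end{enumerate}
\end{theorem}

Since $\rho^3\approx0.547>1/2$, the midpoint tree wins even after averaging over thresholds. Part (ii) shows that the fault lies with the upper levels, because MDFS does all that a final split can do.

The theorems also quantify the unique intersection assumption. For a fixed $c$ that is not a local extreme value of $\eta$, every node eventually has at most one crossing, and MDFS becomes exact. But suppose $c$ cuts the peak or trough at $x_i$ at a small distance $\Delta$ from $\eta(x_i)$. The two crossings are then at distance of order $\sqrt\Delta$ from $x_i$, so they share a node until depth $\frac\gamma2\log_2(1/\Delta)+O(1)$. Midpoint splits separate them by depth $\frac12\log_2(1/\Delta)+O(1)$.

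\section{Many features}\label{sec:many}

\begin{theorem}\label{thm:many}
Let $d\ge2$ and fix $\ell\ge0$. Every $\ell$-level revision has $\Ravg_k\asymp2^{-k/d}$ and
\[
\Rmax_k\asymp\begin{cases}2^{-k/\max(d,\gamma)}&\text{if }m=d,\\ 2^{-k/d}&\text{if }m<d.\end{cases}
\]
\end{theorem}

When every feature acts non-monotonically, the worst-threshold rate is the same $\rho^k$ for one, two and three features. With two or more features, no fixed number of revised levels changes the order of either risk. The estimates behind Theorem \ref{thm:many} also determine the squared error.

\begin{theorem}\label{thm:mse}
For the leaves of $T_k$,
\[
\ep\bigl(\eta(X)-\mu(t(X))\bigr)^2\asymp
\begin{cases}2^{-k(4+m)/(2d+m(\gamma-2))}&\text{if }d<2(\gamma-2),\\ 2^{-2k/d}&\text{otherwise.}\end{cases}
\]
No tree of depth $k$ has squared error of smaller order than $2^{-2k/d}$.
\end{theorem}

\begin{table}[ht]
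\centering
\begin{tabular}{lcccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\
\midrule
Worst-threshold risk & $0.290\ (1)$ & $0.290\ (1/2)$ & $0.290\ (1/3)$ & $1/d$\\
Average risk & $0.869\ (1)$ & $1/2$ & $1/3$ & $1/d$\\
Squared error & $1.449\ (2)$ & $0.869\ (1)$ & $2/3$ & $2/d$\\
\bottomrule
\end{tabular}
\caption{The exponent $\alpha$ in CART's rate $2^{-\alpha k}$ when $m=d$. Parentheses give the exponent that the midpoint tree guarantees, where it is larger.}
\end{table}

\section{WRAcc and finite samples}\label{sec:ext}

\subsection{Other criteria for the upper levels}

For $\nu=2$ in \eqref{eq:score}, $2\Gamma=p|\mu_L-\mu(t)|+(1-p)|\mu_R-\mu(t)|$. This is the WRAcc criterion of subgroup discovery \citep{lavrac2004}, which \citet{wang2025} identify as a special case of MDFS. It selects the same splits as the Kolmogorov--Smirnov rule of \citet{friedman1977} and the covariance rule of \citet{zhangma2026}. Let $\rho_W\approx0.7181$ be the real root of $3\rho^3-3\rho^2+2\rho-1=0$, and let $\gamma_W=\log2/\log(1/\rho_W)\approx2.093$.

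\begin{theorem}\label{thm:other}
\begin{enumerate}
\item[(i)] Theorems \ref{thm:ratio}--\ref{thm:mse} hold, with the same $\rho$, for any impurity function $\psi$ that is $C^3$ with $\psi''<0$ on the range of $\eta$.
\item[(ii)] For $\nu=2$, Theorems \ref{thm:ratio}, \ref{thm:one}(ii), \ref{thm:many} and \ref{thm:mse} hold with $(\rho_W,\gamma_W)$ in place of $(\rho,\gamma)$.
\end{enumerate}
\end{theorem}

So switching from Gini impurity to entropy does not help, but switching to WRAcc does. With one feature, WRAcc followed by MDFS has average risk of order $\rho_W^{3k}\approx0.370^k$. Since $2(\gamma_W-2)<1$, WRAcc also attains the optimal squared error rate in every dimension.

\subsection{Estimated trees}

\begin{theorem}\label{thm:sample}
Grow $T_k$ by Gini CART from $n$ i.i.d.\ observations, and use sample means in all leaves. There are $a>0$ and $k_0$ such that, with probability tending to one, the bounds of Theorems \ref{thm:one}(i), \ref{thm:many} and \ref{thm:mse} hold for all $k_0\le k\le a\log n$, with constants that do not depend on $n$. For small $\xi$, the same bounds hold for $k_0\le k\le a\log(1/\xi)$ for population KD-CART with any teacher $\hat\eta$ such that $\|\hat\eta-\eta\|_{L^2}\le\xi$.
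\end{theorem}

\section{Further literature and conclusion}

\textbf{End cuts and stopping rules}: CART is known to make extreme splits when noise dominates the signal \citep{breiman1984,cattaneo2022}. The imbalance studied here is milder and occurs without noise, but it repeats at every level. Its cost is measured in depth, which is the number of conditions in a targeting rule. We make no claim about trees limited only by their number of leaves or by impurity decrease, since these can give a slow branch more levels. See \citet{xu2026} on the role of stopping rules.

\textbf{Conclusion}: With one feature, MDFS is asymptotically the best way to finish a CART tree, but the rate is set by how CART treats turning points in the levels above. That behavior is described by one algebraic number, which determines the depth exponents in every dimension. Our proofs use independence of the features and the form in Assumption \ref{ass}. The rates for dependent features, and near extrema with a non-diagonal Hessian, remain open.

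\appendix
\section{Mathematical appendix}\label{app}

We treat $\nu=1$ and $\nu=2$ together. When $\nu=2$, read $(\rho,\gamma)$ as $(\rho_W,\gamma_W)$. In both cases $\rho^\gamma=1/2$, $\gamma$ is not an integer, and $b:=\gamma-2\in(0,2)$.

Let $\delta_j(x)$ be the distance from $x$ to the turning points of $h_j$, with $\delta_j\equiv1$ if there are none. For an interval $I$ of feature $j$, let $w$ be its length, let $r=\min_I\delta_j$, and put
\[
\omega_j(I)=w(r+w).
\]
This quantity can only decrease on passing to a subinterval. For a node $t$, write $\omega_j(t)$ for its value on the $j$th side, and $\omega(t)=\max_j\omega_j(t)$.

The \emph{profile} of feature $j$ in $t$ is $g(x)=\ep[\eta(X)\mid X\in t,\,X_j=x]$. It determines the scores of all splits on that feature. By independence, $g=G\circ h_j$ with $G'\asymp1$ and $|G''|\lesssim1$, uniformly in $t$. Since $|h_j'|\asymp\delta_j$ and there are finitely many turning points,
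\begin{equation}\label{eq:osc}
\osc g\asymp w\sup|g'|\asymp\omega_j(t),\qquad \osc_t\eta\asymp\omega(t),
\end{equation}
where $\osc$ denotes maximum minus minimum.

Call an infinite tree \emph{$K$-greedy} if at every node the best score is at most $1+K\omega(t)$ times the chosen score. Lemmas \ref{lem:balance}--\ref{lem:dyn} and \ref{lem:upper}--\ref{lem:boxes} apply to all $K$-greedy trees, with constants that are uniform for fixed $K$.

\subsection{The split dynamics}

\begin{lemma}\label{lem:balance}
(a) In any box $t$, the best score on feature $j$ is $\asymp\omega_j(t)$. (b) There is $\kappa>0$ such that every chosen split has $\kappa\le p\le1-\kappa$. (c) At every node, $\omega_j(t)\asymp\omega(t)$ for all $j$. All side lengths tend to zero uniformly with depth.
\end{lemma}

\begin{proof}
(a) Clearly $\Gamma\le\sqrt{p(1-p)}\osc g$. Rescale the side to $[0,1]$. By \eqref{eq:osc}, $g$ has Lipschitz constant $\lesssim\osc g$. So $|g-\mu(t)|\ge\frac14\osc g$ on an interval of length $\gtrsim1$. At one of the endpoints $p$ of that interval,
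\[
\Gamma\ge p(1-p)|\mu_L-\mu_R|=\Bigl|\int_0^p(g-\mu(t))\Bigr|\gtrsim\osc g .
\]

(b) If feature $j$ is chosen, then $\omega(t)\lesssim\Gamma\lesssim\sqrt{p(1-p)}\,\omega_j(t)$. This gives both $p(1-p)\gtrsim1$ and $\omega_j(t)\gtrsim\omega(t)$.

(c) Let $t'$ be the last proper ancestor of $t$ that was split on feature $j$. By the proof of (b), $\omega_j(t)\ge\kappa^2\omega_j(t')\gtrsim\omega(t')\ge\omega(t)$. If there is no such ancestor, then $\omega_j(t)\ge1\ge\omega(t)/2$. At depth $k$ some feature has been split at least $k/d$ times. So every side satisfies $w^2\le\omega(t)\lesssim(1-\kappa)^{k/d}$.
\end{proof}

For $u\ge0$, let $\tau(u)\in(0,1)$ be the positive root of $(\nu+1)\tau^2+3\nu u\tau=1$. It is strictly decreasing in $u$.

\begin{lemma}\label{lem:split}
Rescale the side being split to $[-1,1]$, and let $s$ be the chosen split point.
\begin{enumerate}
\item[(a)] If $r\ge w$, then $|s|\lesssim\sqrt{w/r}$.
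\item[(b)] Fix $M$. Suppose $r\le Mw$ and $w$ is small. Orient the side so that the nearest turning point has coordinate $u\ge0$. Then $|s|=\tau(u)+O(\sqrt w)$, and $s>0$ is possible only if $u=O(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\omega(t)\lesssim w$, the chosen score is within a factor $1+O(w)$ of the best one. Changing the profile by a function $e$ changes every score by at most $\osc e$.

(a) We have $|g'|\gtrsim r$ and $|g''|\lesssim1$. After an affine change of its values, the rescaled profile is $x+O(w/r)$. The score of $x$ is proportional to $(1-s^2)^{\nu/2}$. Hence $(1-s^2)^{\nu/2}\ge1-O(w/r)$, which gives the claim.

(b) By Taylor's theorem for $h_j$ and $G$, the rescaled profile is $(x-u)^2+O(w)$ after an affine change of its values. For $(x-u)^2$ we have $\mu_L-\mu_R=2u-2s/3$, so the score is proportional to
\[
Q(s)=(1-s^2)^{\nu/2}|3u-s| .
\]
Thus $Q(-|s|)\ge Q(s)\ge(1-O(w))\max Q$. On $(0,1)$, the function $x\mapsto\log Q(-x)$ has second derivative at most $-1$ and is stationary at $\tau(u)$. This gives $|s|=\tau(u)+O(\sqrt w)$. If $s>0$, then
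\[
\frac{2\min(3u,s)}{3u+s}=1-\frac{Q(s)}{Q(-s)}=O(w).
\]
Since $u\le2M+1$, we have $s\gtrsim1$, and so $u=O(w)$.
\end{proof}

Fix a small $\bar w>0$, less than the distance between any two turning points of one feature. Call a side \emph{locked} if $w<\bar w$ and it contains a turning point whose distances $B\le A$ to the endpoints satisfy $A<1.8B$.

\begin{lemma}\label{lem:dyn}
Let $I_0\supset I_1\supset\cdots$ be the successive distinct sides of feature $j$ along a branch, with parameters $w_n,r_n$. If $\bar w$ is small enough, the following hold.
\begin{enumerate}
\item[(a)] When a locked side $I_n$ is split, the part containing the turning point is locked. Along these parts, $w_{n+i}\asymp\rho^iw_n$. If they are followed forever, then $B/A\to\rho$ and $w_n/\rho^n$ has a positive limit.
\item[(b)] There is $\sigma<\rho$ such that both parts of an unlocked side with $w<\bar w$ have length at most $\sigma w$.
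\item[(c)] If a turning point is interior to every $I_n$, then $I_n$ is eventually locked.
\item[(d)] Always $\omega_j(I_n)(r_n+w_n)^b\lesssim2^{-n}$. If $j>m$, then $\omega_j(I_n)\asymp2^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a small side contains a turning point. Then $u=(A-B)/(A+B)$. Put $z=z(A,B)=(u+\tau(u))(A+B)/2$. Substitution in the equation for $\tau$ gives
\[
4z^2=(A-B)z+A^2+B^2\quad(\nu=1),\qquad 3z^2=A^2-AB+B^2\quad(\nu=2).
\]
Both equations imply $A/2\le z\le A/\sqrt2$. By Lemma \ref{lem:split}(b), the two distances in the part containing the turning point are
\begin{equation}\label{eq:step}
B(1+O(w))\quad\text{and}\quad z(1+O(\sqrt w)).
\end{equation}
This includes the case $s>0$, because then $A=B(1+O(w))$.

(a) For $1\le A/B\le1.8$, both partial derivatives of $z$ are positive. When $\nu=1$, they equal $2A+z$ and $2B-z$ divided by $8z-A+B$. When $\nu=2$, they equal $2A-B$ and $2B-A$ divided by $6z$. By homogeneity $Az_A+Bz_B=z$, so $0<Az_A/z<1$. Therefore
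\[
H(y)=|\log z(e^y,1)|
\]
is a strict contraction on $[0,\log1.8]$. (This is the usual projective-metric argument for increasing homogeneous maps, which goes back to \citealp{birkhoff1957}.) On that interval $1/\sqrt3\le z(1,1)\le z(e^y,1)\le1.8/\sqrt2$, so $H\le\log\sqrt3<\log1.8$.

By \eqref{eq:step}, $y_n=\log(A_n/B_n)$ satisfies $y_{n+1}=H(y_n)+O(\sqrt{w_n})$. So the side stays locked if $\bar w$ is small. The equation $z(1,\rho)=\rho^2$ reads
\[
(\rho+1)(4\rho^3-3\rho^2+\rho-1)=0\quad(\nu=1),\qquad(\rho+1)(3\rho^3-3\rho^2+2\rho-1)=0\quad(\nu=2).
\]
Hence the fixed point of $H$ is $y^*=\log(1/\rho)$. The $w_n$ decay geometrically by Lemma \ref{lem:balance}(b), so $\sum_n|y_n-y^*|\lesssim1$. Finally,
\[
\frac{w_{n+1}}{w_n}=\frac{B_n+z(A_n,B_n)}{A_n+B_n}+O(\sqrt{w_n})=\rho+O\bigl(|y_n-y^*|+\sqrt{w_n}\bigr).
\]
These ratios are at least $\kappa$ and their errors are summable. Multiplying them proves (a).

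(b) By Lemma \ref{lem:split}(a), choose $M$ so that the larger part has fraction at most $0.6$ when $r\ge Mw$. Otherwise the larger fraction is $(1+\tau(u))/2+O(\sqrt w)$, and an unlocked side has $u\ge2/7$. At the fixed point, $u^*=(1-\rho)/(1+\rho)<2/7$ and $(1+\tau(u^*))/2=\rho$. The claim follows because $\tau$ is strictly decreasing.

(c) Suppose $w<\bar w$ and $A\ge1.8B$. Then the longer arm is cut, and its new length $z'$ satisfies $0.8B\le z'\le0.75A$. If $z'\le B$, the new side is locked. Otherwise the ratio of the distances has shrunk by a factor of at least $4/3$, which cannot continue forever.

(d) Let $N\le\infty$ be the first index with $r_N\ge w_N$. Boundedly many sides have $w\ge\bar w$. The locked sides form a single run, because a branch that leaves the run has no turning point left in that side. So (a) and (b) give $w_n\lesssim\rho^n$ for all $n$. For $n<N$, the quantity to be bounded is $w_n(r_n+w_n)^{\gamma-1}\lesssim w_n^\gamma\lesssim2^{-n}$.

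For $n\ge N$, the ratio $w_n/r_n\le1$ decays geometrically. Lemmas \ref{lem:split}(a) and \ref{lem:balance}(b) then give $w_n\asymp2^{-(n-N)}w_N$. Also $r_n+w_n\lesssim\rho^N$. This is trivial if $N=0$, and otherwise follows from $r_n+w_n\le r_{N-1}+w_{N-1}\le2w_{N-1}$. Hence $w_n(r_n+w_n)^{\gamma-1}\lesssim2^{-(n-N)}\rho^{\gamma N}=2^{-n}$. If $j>m$, then $N=0$ and $r_n=1$, which gives the last claim.
\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:ratio}.}
\begin{proof}
The best score is positive, so the chosen split is interior and $\mu_L\ne\mu_R$. The first-order condition is $g(s)=(\mu_L+\mu_R)/2$ for $\nu=1$ (the midpoint lemma of \citealp{wang2025}) and $g(s)=\mu(t)$ for $\nu=2$. Either way, $g(s)$ lies strictly between $\mu_L$ and $\mu_R$.

Suppose $h_j$ were non-monotone on the side but monotone on both parts. Then $s$ would be a global maximum or minimum of $g=G\circ h_j$ on the side, a contradiction. So we can always pass to a child on which all of $h_1,\dots,h_m$ remain non-monotone. There are finitely many turning points, so for each $j\le m$ one of them stays interior forever. Every feature is split infinitely often, by Lemma \ref{lem:balance}(c). Parts (c) and (a) of Lemma \ref{lem:dyn} finish the proof.
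\end{proof}

Call a node \emph{locked} if its first $m$ sides are locked. The proof just given shows that an exactly greedy tree has a locked node.

\subsection{From node sizes to risks}

Let $\Omega_k(x)=\omega(t)$, where $t$ is the node of depth $k$ containing $x$. Define $\epsilon_k$ by $\epsilon_k^{\,d+mb/2}=2^{-k}$. When $m=d$, this gives $\epsilon_k^{d/2}=\rho^k$.

\begin{lemma}\label{lem:upper}
(a) Let $q>0$. If $qb<d$, then $\ep\Omega_k^q\lesssim2^{-kq/d}$. If $qb>d$, then $\ep\Omega_k^q\lesssim\epsilon_k^{q+m/2}$.

(b) For fixed $C$, uniformly in $c$, the probability $\pr(|\eta(X)-c|\le C\Omega_k(X))$ is $\lesssim2^{-k/\max(d,\gamma)}$ if $m=d$, and $\lesssim2^{-k/d}$ if $m<d$.
\end{lemma}

\begin{proof}
On the $j$th side of the node containing $x$, we have $r+w\ge\delta_j(x_j)$ and $(r+w)^2\ge\omega_j\gtrsim\Omega_k(x)$. The numbers of splits on the $d$ features add up to $k$. Multiplying Lemma \ref{lem:dyn}(d) over the features and using Lemma \ref{lem:balance}(c) gives
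\begin{equation}\label{eq:key}
\Omega_k(x)^d\prod_{j\le m}\max\Bigl(\delta_j(x_j),\sqrt{\Omega_k(x)}\Bigr)^b\lesssim2^{-k}.
\end{equation}
In particular,
\begin{equation}\label{eq:two}
\Omega_k\lesssim\epsilon_k\qquad\text{and}\qquad\Omega_k(x)\lesssim2^{-k/d}\prod_{j\le m}\delta_j(x_j)^{-b/d}.
\end{equation}

(a) If $qb<d$, integrate the $q$th power of the second bound. Now let $qb>d$. On the event $v<\Omega_k\le2v$, \eqref{eq:key} gives
\[
\prod_{j\le m}\max(\delta_j/\sqrt v,1)\lesssim(\epsilon_k/v)^{d/b+m/2}.
\]
For $\alpha>0$ we have $\ep\max(\delta_j/\sqrt v,1)^{-1-\alpha}\lesssim\sqrt v$. By independence and Markov's inequality,
\[
v^q\,\pr(v<\Omega_k\le2v)\lesssim v^{q+m/2}(\epsilon_k/v)^{(1+\alpha)(d/b+m/2)} .
\]
For small $\alpha$, the total power of $v$ is positive. Sum over dyadic $v\lesssim\epsilon_k$.

(b) Let $m<d$. Then $|\partial_d\eta|\gtrsim1$, and the second bound in \eqref{eq:two} does not involve $x_d$. So each line in direction $d$ meets the event in a set whose length is at most a constant times that bound. The bound is integrable, since $b<2\le d$ whenever $m\ge1$.

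Let $m=d$ and $\theta=\rho^{k/d}$, so that $\theta^\gamma=2^{-k/d}$. The set where $\max_j\delta_j\le\theta$ has measure $\lesssim\theta^d=\rho^k$. Cover the rest by the regions where $v/2<\delta_i\le v$ and all $\delta_j\le v$, for $i\le d$ and $v=2\theta,4\theta,\dots$ up to $2$. A line in direction $i$ meets such a region in boundedly many intervals, on which $|\partial_i\eta|\gtrsim v$. By \eqref{eq:two}, the part of the event in the region has measure
\[
\lesssim\frac{2^{-k/d}v^{-b/d}}{v}\prod_{j\ne i}\int_{\delta_j\le v}\delta_j^{-b/d}\lesssim2^{-k/d}v^{d-\gamma}.
\]
The sum over $v$ is $\lesssim2^{-k/d}\theta^{d-\gamma}=\rho^k$ if $d<\gamma$, and $\lesssim2^{-k/d}$ if $d>\gamma$.
\end{proof}

\begin{lemma}\label{lem:lower}
(a) For $q>0$, every partition into at most $2^k$ boxes has $\sum_t|t|\,\omega(t)^q\gtrsim2^{-kq/d}$.

(b) If the tree has a locked node, then at depth $k$ there are nodes with $\omega(t)\asymp\epsilon_k$ and total volume $\asymp\epsilon_k^{m/2}$. If $m=d$, one node suffices. The constants depend on the depth of the locked node.
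\end{lemma}

\begin{proof}
(a) Fix a cube $U$ on which all $\delta_j$ are bounded away from zero. A box that meets $U$ has $\omega(t)\gtrsim|t|^{1/d}$. At most $2^k$ such boxes cover $U$, so convexity gives $\sum|t|^{1+q/d}\gtrsim2^{-kq/d}$ over these boxes.

(b) Take the descendants of the locked node whose first $m$ sides still contain their turning points. Suppose feature $j$ has been split $n_j$ times. Lemmas \ref{lem:balance}(c) and \ref{lem:dyn} give $\omega(t)\asymp\rho^{2n_j}=2^{-2n_j/\gamma}$ for $j\le m$, and $\omega(t)\asymp2^{-n_j}$ for $j>m$. Hence $2^{-k}\asymp\omega(t)^{m\gamma/2+d-m}$, that is, $\omega(t)\asymp\epsilon_k$. The first $m$ sides have length $\asymp\sqrt{\epsilon_k}$. The projections of these nodes on the other coordinates tile the projection of the locked node. This gives the volume.
\end{proof}

\begin{lemma}\label{lem:boxes}
Let $d\ge2$ and fix $L$. Let $D_t(c)$ be the least volume of the symmetric difference between $t\cap\{\eta>c\}$ and a union of at most $L$ boxes in $t$. Every sufficiently deep node has $\int_0^1D_t(c)\,dc\gtrsim|t|\,\omega(t)$ and $\sup_cD_t(c)\gtrsim|t|$.
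\end{lemma}

\begin{proof}
Suppose the first bound fails along nodes $t_n$ whose depths tend to infinity. Rescale $t_n$ to the unit cube, subtract from $\eta$ its value at a corner, and divide by $\omega(t_n)$. Call the result $f_n$. By Taylor's theorem and Lemma \ref{lem:balance}(c), $f_n$ is uniformly within $o(1)$ of a sum $\sum_jP_{n,j}(x_j)$ of polynomials of degree at most two, each with oscillation $\asymp1$. Along a subsequence, $f_n\to f=\sum_jP_j(x_j)$ uniformly, with every $P_j$ nonconstant.

Choose an interior point $x^\circ$ at which all $P_j'\ne0$. For every level $c'$ near $f(x^\circ)$, the set $\{f>c'\}$ is locally one side of a hypersurface that is transversal to all axis-parallel hyperplanes. So it is not almost everywhere equal to a finite union of boxes. Unions of $L$ possibly degenerate boxes form a compact set in $L^1$, so $\{f>c'\}$ has positive distance from them. The level sets of $f$ are null, so $\{f_n>c'\}\to\{f>c'\}$ in measure. Fatou's lemma gives a contradiction.

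The second bound follows from the first, because $D_t$ vanishes outside the range of $\eta$ on $t$, which has length $\lesssim\omega(t)$.
\end{proof}

\noindent{\bf Proof for Theorems \ref{thm:many} and \ref{thm:mse}.}
\begin{proof}
An $\ell$-level revision can err at $x$ only if $c$ lies in the range of $\eta$ on the node of depth $k-\ell$ containing $x$. So for every $d\ge1$,
\begin{equation}\label{eq:risk}
R(T(c),c)\le\pr\bigl(|\eta(X)-c|\le C\Omega_{k-\ell}(X)\bigr),\qquad\Ravg_k\lesssim\ep\Omega_{k-\ell}.
\end{equation}
Lemma \ref{lem:upper} gives the upper bounds of Theorem \ref{thm:many}. Next apply Lemma \ref{lem:boxes} with $L=2^\ell$ at depth $k-\ell$. With Lemma \ref{lem:lower}(a), it gives $\Rmax_k\ge\Ravg_k\gtrsim2^{-k/d}$. With Lemma \ref{lem:lower}(b), it gives $\Rmax_k\gtrsim\rho^k$ when $m=d$.

In any box, the variance of $\eta$ is at least the largest $\Gamma^2$ and at most $(\osc_t\eta)^2$. So it is $\asymp\omega(t)^2$, and the squared error of any tree is $\asymp\sum_t|t|\,\omega(t)^2$. Lemmas \ref{lem:upper}(a) and \ref{lem:lower} with $q=2$ prove Theorem \ref{thm:mse}.
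\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:one}.}
\begin{proof}
The upper bounds in (i) follow from \eqref{eq:risk} and Lemma \ref{lem:upper}, since $b>1$ for CART and $\epsilon_k=\rho^{2k}$.

\textbf{Reduction to a parabola.} After one split of a node $t$, the targeted set $S$ is an \emph{end interval}: it is empty, or it is an interval sharing an endpoint with $t$. The MDFS objective equals $2|t|^{-1}\int_S(\eta-c)-(\mu(t)-c)$. Hence MDFS targets an end interval that maximizes $\int_S(\eta-c)$. In particular, it makes no error on a node where $\eta$ is monotone.

For large $k$, the only other nodes of depth $k-1$ are those around $x_1,\dots,x_J$. Fix $i$, let $B\sim\beta_i\rho^k$ be the shorter arm, and put $a_i=\eta''(x_i)/2$. Assume $a_i>0$; otherwise exchange the targeted and untargeted sets. Measure lengths in units of $B$, and reflect if necessary. The node converges to $[-1,A]$ with $A=1/\rho$, and $(\eta-\eta(x_i))/(a_iB^2)$ converges uniformly to $x^2$. Errors occur in the node only for $c=\eta(x_i)+a_iB^2v^2$, with $v\ge0$ in a bounded range. The limit problem is to target $\{|x|>v\}$ in $[-1,A]$.

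\textbf{The limit problem.} For $0<v<1$, every end interval misclassifies the whole of $[-1,-v]$, of $[-v,v]$, or of $[v,A]$. So its error is at least $\min(2v,1-v)$. This proves the lower bounds in (i), however the leaves are labeled.

The mean of $x^2$ on $[-1,s]$ is $(s^2-s+1)/3\ge1/4$, and its mean on $[s,A]$ is at least $A^2/4$. So for $v<1/2$, every split targets the whole node and has error $2v$.

For $1/2\le v<1$, the possible maximizers of $\int_S(x^2-v^2)$ are the empty set, $[-1,-v]$, $[v,A]$ and the whole node. The third beats the first two, since $A>1$. The value of the whole node minus that of $[v,A]$ is
\[
\int_{-1}^v(x^2-v^2)\,dx=\tfrac13(1+v)^2(1-2v).
\]
So for $1/2<v<1$, MDFS targets $[v,A]$ and has error $1-v$, which is the least possible. At $v=1/2$ its error is $1$ or $1/2$. For $v\ge1$ it has no error.

\textbf{Part (ii).} Let $\phi(v)=2v$ for $v<1/2$ and $\phi(v)=(1-v)_+$ for $v>1/2$. Along any sequence $v_k\to v$, every limit of the end intervals chosen by MDFS maximizes the limit objective, and the errors converge along with them. So the error of MDFS in the node, in units of $B$, tends to $\phi(v)$ for $v\ne1/2$, and its supremum over $v$ tends to $1$. By the preceding step, any final split has limit inferior at least $\phi(v)$. Since
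\[
\int_0^1B\phi(v)\cdot2a_iB^2v\,dv=a_iB^3/3,
\]
dominated convergence and Fatou's lemma give the claims for $\Ravg_k$. If the $\eta(x_i)$ are distinct, the ranges of $\eta$ on the $J$ nodes are eventually disjoint. This gives the claims for $\Rmax_k$.

\textbf{Part (iii).} In the same units, the CART leaf around $x_i$ converges to $[-1,\rho]$. The mean of $x^2$ there is $v_0^2=(1-\rho+\rho^2)/3$, so $2v_0\approx1.065$. The limit error in this leaf is $2v$ for $v<v_0$, and $(1-v)_++(\rho-v)_+<0.76$ for $v>v_0$. Its supremum is $2v_0$. It remains to show that the other leaves do not raise the supremum.

Consider a leaf whose last ancestor containing $x_i$ has depth $n$, where $k/2\le n\le k-1$. By Lemma \ref{lem:dyn}(a) and (b), its length is at most
\[
(1-\rho+o(1))\,w_n\,\sigma^{k-1-n}\le(1/\rho-\rho+o(1))B<0.41B .
\]
By the same lemma, any leaf outside the $J$ nodes of depth $\lceil k/2\rceil$ around the $x_i$ has length $o(\rho^k)$. Only leaves containing a solution of $\eta=c$ make errors. The number of solutions is bounded. For large $k$, at most one of those $J$ nodes contains any, and it contains at most two. For $v\le0.8$, both lie in the leaf around $x_i$. For $v\ge0.8$, the total error is at most $(0.22+2\cdot0.41+o(1))B<2v_0B$. Hence $\Rmax_k(\mathrm{CART})\sim2v_0\rho^k\max_i\beta_i$, and (iii) follows from (ii).
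\end{proof}

\noindent{\bf Proof for Remark \ref{rem:grid}.}
\begin{proof}
The tree refines a grid with $N=2^{\lfloor k/d\rfloor}$ cells per side. Cut the cube at all turning points, into boxes on which $\eta$ is strictly monotone in each coordinate. Only $O(N^{d-1})$ cells meet the cuts. The remaining cells form $O(N^{d-1})$ diagonal chains, along each of which the ranges of $\eta$ have disjoint interiors. So errors of positive measure occur in $O(N^{d-1})$ cells, whose total volume is $O(1/N)$.
\end{proof}

\subsection{Extensions}

\noindent{\bf Proof for Theorem \ref{thm:other}.}
\begin{proof}
Part (ii) has been proved alongside the case $\nu=1$. For (i), Taylor's theorem and \eqref{eq:osc} show that the impurity decrease $\psi(\mu(t))-p\psi(\mu_L)-(1-p)\psi(\mu_R)$ is within a factor $1+C\omega(t)$ of $\frac12|\psi''(\mu(t))|\Gamma^2$, with $\nu=1$. So the tree is $K$-greedy for some $K$.

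Exact greediness was used only to place $g(s)$ strictly between $\mu_L$ and $\mu_R$. The first-order condition for $\psi$ is
\[
\psi(\mu_L)+\psi'(\mu_L)(g(s)-\mu_L)=\psi(\mu_R)+\psi'(\mu_R)(g(s)-\mu_R).
\]
Two tangents of a strictly concave function meet strictly between their points of contact, so this property still holds.
\end{proof}

\noindent{\bf Proof for Theorem \ref{thm:sample}.}
\begin{proof}
\textbf{Step 1: accuracy of the scores.} Put $\xi=\sqrt{\log n/n}$. We use the relative deviation inequalities for a Vapnik--Chervonenkis class \citep[Theorem 5.1]{boucheron2005}. They imply that, with probability at least $1-1/n$,
\[
\bigl|\pr_n(E)^{1/2}-\pr(E)^{1/2}\bigr|\lesssim\xi
\]
for all events $E=\{X\in t,\,Y=y\}$ with $t$ a box. Here $\pr_n$ is the empirical measure.

For each child of a split, write the two square roots (for $y=1$ and $y=0$) in polar coordinates $(\lambda,\vartheta)$. The child has mean $\cos^2\vartheta$, and
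\[
\sqrt{|t|}\,\Gamma=\frac{\lambda_L\lambda_R}{\sqrt{\lambda_L^2+\lambda_R^2}}\,\bigl|\cos^2\vartheta_L-\cos^2\vartheta_R\bigr| .
\]
This is a Lipschitz function of the four square roots. So $\sqrt{|t|}\,\Gamma$ is estimated within $O(\xi)$, and $\mu(t)$ within $O(\xi/\sqrt{|t|})$, uniformly over boxes and splits. The same holds for a teacher with $L^2$ error $\xi$, by Cauchy--Schwarz, because $\sqrt{|t|}\,\Gamma$ is the absolute inner product of $\eta$ with a unit vector.

\textbf{Step 2: the tree is $1$-greedy.} By Lemma \ref{lem:balance}(a), the chosen split loses a fraction $O\bigl(\xi/(\sqrt{|t|}\,\omega(t))\bigr)$ of the best score. Since $\omega(t)\ge|t|^2$, it meets the $1$-greedy condition whenever $|t|^{9/2}\ge C\xi$, for a large $C$. By induction with Lemma \ref{lem:balance}(b), nodes of depth $k$ have $|t|\ge\kappa^k$ and meet this condition for all $k\le a\log(1/\xi)$, if $a$ is small. Extend the tree by exact splits below that depth, so that the lemmas apply.

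\textbf{Step 3: a locked node occurs at bounded depth.} Suppose not. Then there are such trees with $\xi_i\to0$ and no locked node of depth at most $i$. Along a diagonal subsequence, the feature and split point at each position converge. The limit nodes are nondegenerate by Lemma \ref{lem:balance}(b), and the limit tree is exactly greedy by continuity of $\Gamma$. So it has a locked node. Being locked is an open condition, which is a contradiction.

\textbf{Step 4: the risks.} The lower bounds now follow as before, since their proofs allow arbitrary leaf values. For the upper bounds, the leaves of volume below $\xi$ have total volume at most $2^k\xi$. In every other leaf, the mean is estimated within $O(\sqrt\xi)$. If $a$ is small, then $\sqrt\xi\le\kappa^{2k}\le\Omega_k$, and $2^k\xi$ is below each of the stated rates. So \eqref{eq:risk} and the bound on the squared error hold up to a negligible term.
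\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Banerjee and McKeague(2007)]{banerjee2007} M.~Banerjee and I.~W. McKeague. Confidence sets for split points in decision trees. \emph{Annals of Statistics}, 35, 2007.

\bibitem[Birkhoff(1957)]{birkhoff1957} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society}, 85, 1957.

\bibitem[Boucheron et~al.(2005)]{boucheron2005} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

\bibitem[Breiman et~al.(1984)]{breiman1984} L.~Breiman, J.~Friedman, R.~Olshen and C.~Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[B\"uhlmann and Yu(2002)]{buhlmann2002} P.~B\"uhlmann and B.~Yu. Analyzing bagging. \emph{Annals of Statistics}, 30, 2002.

\bibitem[Cattaneo et~al.(2022)]{cattaneo2022} M.~D. Cattaneo, J.~M. Klusowski and P.~M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.

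\bibitem[Chi et~al.(2022)]{chi2022} C.-M. Chi, P.~Vossler, Y.~Fan and J.~Lv. Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Friedman(1977)]{friedman1977} J.~H. Friedman. A recursive partitioning decision rule for nonparametric classification. \emph{IEEE Transactions on Computers}, C-26, 1977.

\bibitem[Ishwaran(2015)]{ishwaran2015} H.~Ishwaran. The effect of splitting on random forests. \emph{Machine Learning}, 99, 2015.

\bibitem[Klusowski(2019)]{klusowski2019} J.~M. Klusowski. Analyzing CART. arXiv:1906.10086, 2019.

\bibitem[Klusowski and Tian(2024)]{klusowski2024} J.~M. Klusowski and P.~M. Tian. Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119, 2024.

\bibitem[Lavra\v{c} et~al.(2004)]{lavrac2004} N.~Lavra\v{c}, B.~Kav\v{s}ek, P.~Flach and L.~Todorovski. Subgroup discovery with CN2-SD. \emph{Journal of Machine Learning Research}, 5, 2004.

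\bibitem[Li and Wang(2026)]{li2026} H.~Li and L.~Wang. Policy targeting with binary classification trees: an application to rural hospital closures. arXiv:2609.13068, 2026.

\bibitem[Mazumder and Wang(2023)]{mazumder2023} R.~Mazumder and H.~Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.

\bibitem[Tan et~al.(2021)]{tan2022} Y.~S. Tan, A.~Agarwal and B.~Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.

\bibitem[Wang et~al.(2025)]{wang2025} L.~B. Wang, Z.~Jiao and F.~Wang. Policy-oriented binary classification: improving (KD-)CART final splits for subpopulation targeting. arXiv:2502.15072, 2025.

\bibitem[Xu et~al.(2026)]{xu2026} Z.~Xu, Y.~Cai and Y.~S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

\bibitem[Zhang and Luo(2025)]{zhangluo2025} Z.~Zhang and H.~Luo. Stabilizing the splits through minimax decision trees. arXiv:2502.16758, 2025.

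\bibitem[Zhang and Ma(2026)]{zhangma2026} L.~Zhang and W.~Ma. Covariance-driven regression trees: reducing overfitting in CART. arXiv:2601.07281, 2026.

\end{thebibliography}

\end{document}
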